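# A Direct Convergence Proof for Symbolic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Reissig and Rungger for leavable, undiscounted minimax optimal control problems. The state and input alphabets are metric spaces, the cost functions are non-negative, possibly infinite and upper semi-continuous, and the transition function is upper semi-continuous with non-empty compact values. As the conservatism of abstractions tends to zero, the upper bounds obtained from their value functions hypo-converge to the value function of the given problem. So does the performance of the refined controllers, provided that the abstract controllers are optimal. The proof constructs a single closed-loop trajectory as a limit of expensive abstract trajectories. It needs no fixed-point theorem, value iteration, simulation relation or auxiliary problem on a space of compact sets. The original assumptions that the state alphabet is proper and the input alphabet is compact are not used.

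**Index Terms.** Discrete abstraction, optimal control, difference inclusion, symbolic control, hypo-convergence.

## I. Introduction

This paper concerns the approximate solution of optimal control problems for plants of the form

$$x(t+1)\in F(x(t),u(t)). \tag{1}$$

A controller chooses the inputs and must eventually stop. It pays a running cost $g$ for each transition and a terminal cost $G$ on stopping. Infinite costs encode hard constraints. The least worst-case cost that can be guaranteed is the value function $V$, which is discontinuous in general.

In symbolic control the problem is replaced by an *abstraction*, whose states are cells covering the state alphabet. Reissig and Rungger [1] measure the error of an abstraction by a parameter called *conservatism*. Their main result [1, Ths. VI.4, VI.8] is that the abstract value functions, and the performance of refined optimal abstract controllers, hypo-converge to $V$ as the conservatism vanishes. They assume upper semi-continuous data, compact-valued $F$, a proper metric state alphabet and a compact metric input alphabet. We prove both theorems by an elementary argument, for arbitrary metric alphabets.

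*Outline of the Proposed Approach.* Suppose that ever finer abstractions have value greater than $\lambda$ near a state $p$, while some controller $C$ for the plant guarantees a cost less than $\lambda$ from $p$. We let $C$ choose an input. In each abstraction we apply a nearby input and move to a successor cell that keeps the cost incurred plus the remaining value above $\lambda$. A subsequence of these cells converges to a successor state of the plant. We present that state to $C$ and repeat. Since $C$ has finite cost, it stops after finitely many rounds. Upper semi-continuity then shows that it has paid at least $\lambda$, a contradiction.

*Related Work.* The setting and the theorems are those of [1], parts of which were announced in [2]. The proof in [1] is the only one we know at this level of generality. It proceeds in four stages:

1. The value function is identified as a maximal fixed point, by way of non-anticipating strategies [1, Th. IV.1].
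2. Its semi-continuity is derived from value iteration, Berge's theorem and a Dini-type result [1, Cor. IV.2].
3. A comparison theorem is developed for valuated alternating simulation relations [1, Th. V.2].
4. These tools are applied to an auxiliary problem whose states are pairs of a compact set and a number. That problem is shown to be regular and to dominate the abstractions [1, Lemmas VI.5, VI.6].

We retain only the elementary inequality of dynamic programming from the first stage, together with the controller refinement argument of [1], [3]. Both are proved in Section IV.

Grüne and Junge [4] also compare approximate trajectories with true ones. They approximate the value function from below, using a lower bound on the running cost to limit the horizon and a continuity assumption at the target. Leong and Prabhakar [5] prove convergence for piecewise linear plants from neighborhoods of a single trajectory. Liu [6] obtains a different kind of completeness, by comparing abstractions with slightly perturbed plants.

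Two ideas in our argument are classical. Taking an upper limit jointly in the state and the discretization parameter is the method of half-relaxed limits of Barles and Perthame, used for numerical schemes in [7]; see [8] for discontinuous value functions of pursuit-evasion games. Always moving to a position from which the opponent still cannot win is the idea behind the Gale–Stewart theorem [9]. No result from these works is needed below.

*Summary of Contributions.* Firstly, one induction (Proposition V.2) replaces the four stages above, apart from the elementary inequality. It yields the convergence and completeness results of [1], and the semi-continuity of $V$ comes out as a consequence. Secondly, the proof shows that properness of the state alphabet, compactness of the input alphabet and closedness of the cells are unnecessary. An example shows that compactness of the values of $F$ cannot be weakened to closedness. We do not address the computation of abstractions or of optimal abstract controllers, for which see [1, Sec. VII].

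## II. Preliminaries

We write $\mathbb{N}=\{1,2,\dots\}$ and $\mathbb{Z}_+=\mathbb{N}\cup\{0\}$. A set-valued map $F\colon A\rightrightarrows B$ is *strict* if its values are non-empty. Images of sets are understood as unions.

All metrics are denoted by $d$. The distance between sets is the infimum of the distances between their points. The open $r$-neighborhood of a point or set $M$ is $B(M,r)$. Products carry the sum metric; our statements then also hold for the maximum and Euclidean product metrics, whose balls are larger. For non-empty sets $M_i$, the notation $M_i\to y$ means $\sup_{m\in M_i}d(m,y)\to0$.

The *hypograph* of $f\colon Y\to[0,\infty]$ is $\operatorname{hypo}f=\{(y,\gamma)\in Y\times\mathbb{R}\mid\gamma\le f(y)\}$. The function $f$ is *upper semi-continuous* (u.s.c.) if $\{y\mid f(y)<\gamma\}$ is open for every $\gamma\in\mathbb{R}$, or equivalently, if its hypograph is closed. It is then immediate that

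$$M_i\to y\quad\Longrightarrow\quad\limsup_{i\to\infty}\,\sup f(M_i)\le f(y). \tag{2}$$

A set-valued map $F$ between metric spaces is *u.s.c.* if $\{y\mid F(y)\cap A\ne\varnothing\}$ is closed for every closed set $A$. If $F$ is strict, u.s.c. and compact-valued, then

$$y_i\to y,\ \ q_i\in F(y_i)\quad\Longrightarrow\quad\text{a subsequence of }(q_i)\text{ converges to a point of }F(y). \tag{3}$$

Indeed, the choice $A=\{q\mid d(q,F(y))\ge\delta\}$, for each $\delta>0$, gives $d(q_i,F(y))\to0$. Points of the compact set $F(y)$ nearest to the $q_i$ have a convergent subsequence, and (3) follows.

## III. A Leavable Optimal Control Problem

We recall the setting of [1, Sec. III].

**III.1 Definition.** An *optimal control problem* is a tuple $\Pi=(X,U,F,G,g)$ consisting of non-empty sets $X$ and $U$, a strict map $F\colon X\times U\rightrightarrows X$, and functions $G\colon X\to[0,\infty]$ and $g\colon X\times X\times U\to[0,\infty]$.

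A *controller* for $\Pi$ is a triple $C=(Z,Z_0,H)$, where $\varnothing\ne Z_0\subseteq Z$ and $H\colon Z\times X\rightrightarrows Z\times U\times\{0,1\}$ is strict. A *run of $C$ from $p\in X$* is a quadruple $(u,v,z,x)$ of signals on $\mathbb{Z}_+$ such that $x(0)=p$, $z(0)\in Z_0$, and both (1) and

$$(z(t+1),u(t),v(t))\in H(z(t),x(t)) \tag{4}$$

hold for all $t\in\mathbb{Z}_+$.

Controllers in [1] may also accept a superset of $X$ and declare a subset of $U$ as their output alphabet. This does not affect the runs. Since $F$ and $H$ are strict, every finite initial piece satisfying the conditions above extends to a run.

The *cost* of a run is $\infty$ if $v=0$. Otherwise it is

$$G(x(T))+\sum_{t=0}^{T-1}g(x(t),x(t+1),u(t)),\qquad T=\min\{t\mid v(t)=1\}. \tag{5}$$

The *closed-loop value function* $L_C$ assigns to $p$ the supremum of the costs of all runs of $C$ from $p$. The *value function* of $\Pi$ is $V(p)=\inf_C L_C(p)$. A controller $C$ is *optimal* if $L_C=V$.

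## IV. Comparison of Closed-Loop Performances

This section contains two elementary facts, neither of which involves a topology. The arguments come from the proofs of [1, Ths. IV.1, V.6] and are included to keep the paper self-contained.

### A. One step of dynamic programming

**IV.1 Lemma.** *For every optimal control problem, every $p\in X$ and every $\xi\in U$,*

$$V(p)\le G(p)\qquad\text{and}\qquad V(p)\le\sup_{q\in F(p,\xi)}\big(g(p,q,\xi)+V(q)\big).$$

*Proof.* Stopping at once gives the first inequality. For the second, let $\varepsilon>0$. For each $q\in X$ choose a controller $C_q=(Z_q,Z_{q,0},H_q)$ with $L_{C_q}(q)\le V(q)+\varepsilon$, where the sets $Z_q$ are disjoint.

Let $C$ apply $\xi$ at time $0$ and then follow $C_{x(1)}$. Formally, add two states $a,b$ to $\bigcup_qZ_q$, make $a$ the only initial state, and set $H(a,q)=\{(b,\xi,0)\}$, $H(b,q)=H_q(Z_{q,0},q)$, and $H(z,\cdot)=H_q(z,\cdot)$ for $z\in Z_q$. A run of $C$ from $p$ has $q:=x(1)\in F(p,\xi)$ and costs at most $g(p,q,\xi)+V(q)+\varepsilon$. Let $\varepsilon\to0$. ∎

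### B. Abstractions and controller refinement

**IV.2 Definition** ([1, Def. VI.1, Prop. VI.2]). An optimal control problem $\Pi'=(X',U',F',G',g')$ is an *abstraction* of $\Pi$ if $X'$ is a cover of $X$ by non-empty subsets, called *cells*, $U'\subseteq U$, and the following hold whenever $p\in\Omega\in X'$, $q\in\Gamma\in X'$ and $u\in U'$:

- (i) $G(p)\le G'(\Omega)$ and $g(p,q,u)\le g'(\Omega,\Gamma,u)$;
- (ii) if $q\in F(p,u)$, then $\Gamma\in F'(\Omega,u)$.

If $V'$ is the value function of $\Pi'$, its *pointwise upper bound* is

$$W(p)=\sup\{V'(\Omega)\mid p\in\Omega\in X'\}.$$

A *quantizer* is a strict map $Q\colon X\rightrightarrows X'$ that assigns to each state only cells containing it. The largest quantizer is the membership relation $\in$. A controller $C=(Z,Z_0,H)$ for $\Pi'$ is refined to the controller $C\circ Q$ for $\Pi$, which has the same states and initial states and the transition function $(z,p)\mapsto H(z,Q(p))$.

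**IV.3 Lemma.** *Let $\Pi'$ be an abstraction of $\Pi$. Then $V\le W$. If $C$ is an optimal controller for $\Pi'$, then $V\le L_{C\circ\in}\le W$.*

*Proof.* Let $C$ be any controller for $\Pi'$, with closed-loop value function $L'_C$, and let $Q$ be a quantizer. Given a run $(u,v,z,x)$ of $C\circ Q$ from $p$, choose $\Omega(t)\in Q(x(t))$ such that $(z(t+1),u(t),v(t))\in H(z(t),\Omega(t))$ for all $t$. By Definition IV.2, $(u,v,z,\Omega)$ is a run of $C$ in $\Pi'$ whose cost is at least that of the given run. Hence

$$V(p)\le L_{C\circ Q}(p)\le\sup L'_C(Q(p)).$$

For the first claim, choose $Q$ with $Q(p)$ a singleton and take the infimum over $C$. For the second, let $Q$ be the membership relation and use $L'_C=V'$. ∎

## V. Main Results

Our hypothesis on $\Pi$ is the following.

**(A₁)** *$X$ and $U$ are metric spaces, $F$ is compact-valued, and $F$, $G$ and $g$ are u.s.c.*

The corresponding theorems in [1] require in addition that $U$ and all closed balls in $X$ are compact.

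### A. Conservatism of abstractions

The states at which some finite cost is available form the set

$$D=\{p\in X\mid G(p)<\infty,\ \text{or}\ g(p,q,u)<\infty\ \text{for some}\ q\in X,\ u\in U\}.$$

Under (A₁), $D$ is open, because it is the union of the open sets $\{G<n\}$ and $\{g(\cdot,q,u)<n\}$ over all $n\in\mathbb{N}$, $q\in X$ and $u\in U$.

**V.1 Definition** ([1, Def. VI.3]). Let $X$ and $U$ be metric spaces. An abstraction $\Pi'$ of $\Pi$ has *conservatism* $\rho\in[0,\infty]$ if the following hold for all $\Omega,\Gamma\in X'$ and all $u\in U'$:

- (i) $d(\xi,U')\le\rho$ for every $\xi\in U$;
- (ii) $G'(\Omega)\le\rho+\sup G(\Omega)$ and $g'(\Omega,\Gamma,u)\le\rho+\sup g(\Omega,\Gamma,u)$;
- (iii) if $\Omega$ meets $D$, then $\operatorname{diam}\Omega\le\rho$;
- (iv) if $\Omega$ meets $D$ and $\Gamma\in F'(\Omega,u)$, then $d(\Gamma,F(\Omega,u))\le\rho$.

We have omitted the requirement in [1] that cells be closed. Cells that miss $D$ may be arbitrarily large. An abstraction of conservatism $\rho$ also has every larger conservatism.

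### B. Approximation of the value function

The following proposition is the core of the paper.

**V.2 Proposition.** *Assume (A₁). For $i\in\mathbb{N}$, let $\Pi_i=(X_i,U_i,F_i,G_i,g_i)$ be an abstraction of $\Pi$ of conservatism $\rho_i$, with value function $V_i$, and suppose that $\rho_i\to0$. If $p\in X$, $\Omega_i\in X_i$ and $d(p,\Omega_i)\to0$, then*

$$\limsup_{i\to\infty}V_i(\Omega_i)\le V(p).$$

*Proof.* Suppose not. After passing to a subsequence, there is $\lambda\in\mathbb{R}$ with $V(p)<\lambda<V_i(\Omega_i)$ and $\rho_i<\infty$ for all $i$. Fix a controller $C=(Z,Z_0,H)$ for $\Pi$ with $L_C(p)<\lambda$.

We construct a run $(u,v,z,x)$ of $C$ from $p$ one step at a time, together with cells $\Omega_i(t)\in X_i$ and inputs $u_i(t)\in U_i$. On arrival at time $t$ we shall have $v(s)=0$ for all $s<t$, and

$$d(x(t),\Omega_i(t))\to0\quad\text{as }i\to\infty, \tag{6}$$

$$\lambda<V_i(\Omega_i(t))+\sum_{s=0}^{t-1}g_i(\Omega_i(s),\Omega_i(s+1),u_i(s))\quad\text{for all }i. \tag{7}$$

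In each step we may pass to a further subsequence of the indices $i$, which preserves everything established before. For $t=0$, take $x(0)=p$, $\Omega_i(0)=\Omega_i$ and any $z(0)\in Z_0$.

*The step at time $t$.* The piece constructed so far extends to a run of $C$ from $p$. That run has finite cost and does not stop before time $t$, so $x(t)\in D$ by (5). As $D$ is open, (6) allows us to assume that every $\Omega_i(t)$ meets $D$. Definition V.1(iii) then improves (6) to

$$\Omega_i(t)\to x(t). \tag{8}$$

Pick $(z(t+1),u(t),v(t))\in H(z(t),x(t))$. If $v(t)=1$, the construction ends.

Otherwise, use Definition V.1(i) to choose $u_i(t)\in U_i$ with $u_i(t)\to u(t)$. By (7) and Lemma IV.1, applied to $\Pi_i$, there are cells $\Omega_i(t+1)\in F_i(\Omega_i(t),u_i(t))$ for which (7) holds at time $t+1$. By Definition V.1(iv) there are points

$$p_i\in\Omega_i(t),\qquad q_i\in F(p_i,u_i(t))\qquad\text{with}\qquad d(q_i,\Omega_i(t+1))\le\rho_i+1/i.$$

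Since $(p_i,u_i(t))\to(x(t),u(t))$, property (3) yields a subsequence along which $q_i$ converges to a point of $F(x(t),u(t))$. Call this point $x(t+1)$. Then (6) holds at time $t+1$, and the step is complete.

*The contradiction.* If the construction never ended, it would produce a run of $C$ from $p$ with $v=0$ and hence with infinite cost. So it ends at some time $T$, and an infinite set of indices $i$ remains. From (7), the inequality $V_i\le G_i$ of Lemma IV.1, and Definition V.1(ii), we obtain

$$\lambda<(T+1)\rho_i+\sup G(\Omega_i(T))+\sum_{t=0}^{T-1}\sup g(\Omega_i(t),\Omega_i(t+1),u_i(t)).$$

Let $i\to\infty$. By (2), (8) and $u_i(t)\to u(t)$,

$$\lambda\le G(x(T))+\sum_{t=0}^{T-1}g(x(t),x(t+1),u(t)).$$

The right-hand side is the cost of any run extending the piece we have constructed. It is therefore at most $L_C(p)<\lambda$, a contradiction. ∎

We now obtain the first main result, which contains [1, Th. VI.4].

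**V.3 Theorem.** *Let $\Pi$ be an optimal control problem with value function $V$. The pointwise upper bound $W$ obtained from any abstraction of $\Pi$ satisfies $V\le W$.*

*If (A₁) holds, then for every $p\in X$ and $\varepsilon>0$ there is $\rho>0$ such that, with $N=B(p,\rho)$, every abstraction of conservatism $\rho$ satisfies*

$$W\le V(p)+\varepsilon\ \text{ on }N\qquad\text{and}\qquad(N\times\mathbb{R})\cap\operatorname{hypo}W\subseteq B(\operatorname{hypo}V,\varepsilon). \tag{9}$$

*Proof.* The first claim is part of Lemma IV.3.

There is $\rho\in(0,\varepsilon/2]$ such that $W\le V(p)+\varepsilon/2$ on $B(p,\rho)$ for every abstraction of conservatism $\rho$. Otherwise, for each $\rho_i=\varepsilon/(2i)$ we could find an abstraction of conservatism $\rho_i$ and a cell $\Omega_i$ with $d(p,\Omega_i)<\rho_i$ and $V_i(\Omega_i)>V(p)+\varepsilon/2$. This would force $V(p)<\infty$ and contradict Proposition V.2.

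Now let $(y,\gamma)\in\operatorname{hypo}W$ with $y\in B(p,\rho)$. The point $(p,\gamma-\varepsilon/2)$ lies in $\operatorname{hypo}V$, and its distance from $(y,\gamma)$ is less than $\varepsilon$. This proves (9). ∎

### C. Convergence of the closed-loop performance

**V.4 Definition** ([1, Def. VI.7]). Let $V\colon X\to[0,\infty]$ be u.s.c., and let $L_i\colon X\to[0,\infty]$ satisfy $L_i\ge V$ for all $i\in\mathbb{N}$. The sequence $(L_i)$ *hypo-converges* to $V$ if, for every $\varepsilon>0$, every $p\in X$ has a neighborhood $N$ such that

$$(N\times\mathbb{R})\cap\operatorname{hypo}L_i\subseteq B(\operatorname{hypo}V,\varepsilon)$$

for all sufficiently large $i$.

As in [1], we consider the following situation.

**(A₂)** *For $i\in\mathbb{N}$, $\Pi_i$ is an abstraction of $\Pi$ of conservatism $\rho_i\in[0,\infty]$, where $\rho_i\to0$. Moreover, $C_i$ is an optimal controller for $\Pi_i$, and $L_i$ is the closed-loop value function of $\Pi$ associated with $C_i\circ{\in}$.*

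The second main result contains [1, Th. VI.8].

**V.5 Theorem.** *Assume (A₁) and (A₂). Then $V$ is u.s.c., $L_i\ge V$ for all $i$, and $(L_i)$ hypo-converges to $V$.*

*Proof.* Let $W_i$ be the pointwise upper bound obtained from $\Pi_i$. Lemma IV.3 gives $V\le L_i\le W_i$. Given $p$ and $\varepsilon$, take $\rho$ and $N$ from Theorem V.3. For all large $i$ the abstraction $\Pi_i$ has conservatism $\rho$, so (9) applies to $W_i$. Its first part gives

$$V\le L_i\le V(p)+\varepsilon\quad\text{on }N, \tag{10}$$

which shows that $V$ is u.s.c. Its second part gives the inclusion in Definition V.4, since $\operatorname{hypo}L_i\subseteq\operatorname{hypo}W_i$. ∎

The completeness results [1, Cors. VI.9, VI.10] follow from (10).

**V.6 Corollary.** *Assume (A₁) and (A₂), and let $K\subseteq X$ be non-empty and compact.*

- *(i) For every $\varepsilon>0$, we have $\sup L_i(K)\le\sup V(K)+\varepsilon$ for all large $i$. In particular, $L_i\to V$ pointwise.*
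- *(ii) If $V$ is finite on $K$, then it is bounded on $K$. If in addition $V|_K$ is continuous, then $L_i\to V$ uniformly on $K$.*
- *(iii) If $g$ and $G$ take values in $\kappa\mathbb{Z}_+\cup\{\infty\}$ for some real $\kappa\ge0$, then $\sup L_i(K)=\sup V(K)$ for all large $i$.*

*Proof.* Cover $K$ by finitely many balls, centered at points $p\in K$, on each of which (10) holds for all large $i$. This proves (i) and the first claim in (ii).

If $V|_K$ is finite and continuous, choose the balls so small that $V(p)\le V+\varepsilon$ on their intersections with $K$. Then $V\le L_i\le V+2\varepsilon$ on $K$ for all large $i$.

In case (iii), both suprema belong to $\kappa\mathbb{Z}_+\cup\{\infty\}$, as this set is closed under finite sums and under non-empty suprema and infima. Use $V\le L_i$ and (i), with $\varepsilon<\kappa$ if $\kappa>0$ and with any $\varepsilon$ if $\kappa=0$. ∎

## VI. Illustrative Example

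Compactness enters Proposition V.2 only through (3). The following reachability problem shows that closed values of $F$ would not suffice, even if $X$ is proper and $U$ is compact.

Let $X=\mathbb{R}$, $U=\{0\}$, $F(p,0)=\mathbb{N}$ for all $p$, and $g=0$. Let $G$ vanish on the open set

$$O=\bigcup_{n\in\mathbb{N}}\Big(n-\frac1{4n},\,n+\frac1{4n}\Big)$$

and be infinite elsewhere. All data are u.s.c., and $V=0$, since the controller may stop after one step.

Given $\rho>0$, take the cells $[k\rho,(k+1)\rho]$, $k\in\mathbb{Z}$. Set $U'=U$, $g'=0$ and $G'(\Omega)=\sup G(\Omega)$, and let $F'(\Omega,0)$ consist of the cells that meet $\mathbb{N}$. This is an abstraction of conservatism $\rho$.

A cell $\Gamma$ containing an integer $n>1/(2\rho)$ is not a subset of $O$, so $G'(\Gamma)=\infty$. A cell containing $0$ also has infinite terminal cost. From such a cell, every abstract controller has a run that stays in $\Gamma$ from time $1$ on, and this run has infinite cost. Thus $W(0)=\infty$ for every $\rho>0$, and both parts of (9) fail at $p=0$.

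## VII. Summary and Conclusions

We have proved the convergence theorems of Reissig and Rungger for problems with metric alphabets, u.s.c. costs and a u.s.c., compact-valued transition function. The argument confronts one controller for the plant with the limit of expensive abstract trajectories. Because the controller must stop, only finitely many subsequences are extracted, and the limit is taken in a finite sum. No uniform bound on stopping times and no prior regularity of the value function are required.

## References

[1] G. Reissig and M. Rungger, "Symbolic optimal control," *IEEE Trans. Automat. Control*, doi:10.1109/TAC.2018.2863178; arXiv:1709.07333. Numbered statements refer to the arXiv version.

[2] G. Reissig and M. Rungger, "Abstraction-based solution of optimal stopping problems under uncertainty," in *Proc. 52nd IEEE Conf. Decision and Control*, 2013.

[3] G. Reissig, A. Weber, and M. Rungger, "Feedback refinement relations for the synthesis of symbolic controllers," *IEEE Trans. Automat. Control*, vol. 62, no. 4, pp. 1781–1796, 2017.

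[4] L. Grüne and O. Junge, "Global optimal control of perturbed systems," *J. Optim. Theory Appl.*, vol. 136, pp. 411–429, 2008; arXiv:math/0703874.

[5] Y. P. Leong and P. Prabhakar, "Abstraction-refinement based optimal control with regular objectives," arXiv:1504.02838, 2015.

[6] J. Liu, "Robust abstractions for control synthesis: Robustness equals realizability for linear-time properties," arXiv:1803.01387, 2018.

[7] G. Barles and P. E. Souganidis, "Convergence of approximation schemes for fully nonlinear second order equations," *Asymptotic Anal.*, vol. 4, pp. 271–283, 1991.

[8] M. Bardi, S. Bottacin, and M. Falcone, "Convergence of discrete schemes for discontinuous value functions of pursuit-evasion games," in *New Trends in Dynamic Games and Applications*. Birkhäuser, 1995, pp. 273–304.

[9] D. Gale and F. M. Stewart, "Infinite games with perfect information," in *Contributions to the Theory of Games II*, Ann. of Math. Studies 28. Princeton Univ. Press, 1953, pp. 245–266.
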